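# Bartlett Correction for Balanced Adjusted Empirical Likelihood and Hotelling's $T^2$ in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the null distributions of Hotelling's $T^2$ and of the balanced adjusted empirical likelihood ratio when $p/n$ stays in a compact subset of $(0,1)$ and the pseudo-observations are placed at distance at least $n^{7/4}$. We assume that quadratic forms of the standardized observation concentrate in all moments. This covers every log-concave population, and independent components, discrete or not, with bounded moments of all orders. We prove an Edgeworth expansion with remainder $O(n^{-1+\varepsilon})$. It shows that the leading error of the $F(p,n-p)$ calibration, in general of order $n^{-1/2}$, comes from skewness alone. A Bartlett factor computed from the data reduces the error to $O(n^{-1+\varepsilon})$. No deterministic scale factor can improve the exponent $-1$ in general.

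*Key words and phrases:* Bartlett correction, Edgeworth expansion, empirical likelihood, Hotelling's $T^2$, large dimensional data.

## 1. Introduction

Two properties make empirical likelihood (EL) a nonparametric counterpart of parametric likelihood. Its log ratio has a pivotal limit (Owen (1990)), and a single scale factor removes the leading error of that limit (DiCiccio, Hall, and Romano (1991)). Work on growing dimension has concentrated on the first property. For the unadjusted ratio, Chen, Peng, and Qin (2009) allowed the dimension $p$ to approach $n^{1/2}$, and Shen and Xu (2026) reached $p=o\{(n/\log n)^{2/3}\}$. Cui, Li, Yang, and Zhou (2020) treated $p\ge n$ with artificial data points.

For $p/n\to c\in(0,1)$, Chen, Pan, Yang, and Zhou (2015) considered the balanced adjusted empirical likelihood (BAEL) of Emerson and Owen (2009). They reduced it to Hotelling's $T^2$, whose asymptotic normality for independent components is due to Pan and Zhou (2011). Their simulations showed more: the $F(p,n-p)$ distribution fitted much better than the normal limit, apparently whatever the kurtosis. A limit theorem cannot explain this, because the two approximations have the same limit. How accurate is the $F$ calibration, and does Bartlett correction survive when $p$ is comparable to $n$?

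For fixed $p$, Kano (1995) and Fujikoshi (1997) expanded the distribution of $T^2$ under nonnormality. The first correction involves both skewness and kurtosis, and is not in general a change of scale. Expansions with $p$ proportional to $n$ are available for normal data (Wakaki, Fujikoshi, and Ulyanov (2014)). More recently, Li, Pan, and Zhou (2026) studied when $T^2$ is asymptotically $F$-distributed, and Liu, Shao, Shi, and Xu (2026) proved Berry–Esseen and moderate deviation bounds for it. To our knowledge, neither an Edgeworth expansion nor a calibration with error $o(n^{-1/2})$ is known for general nonnormal data in proportional dimension.

This paper provides both, for populations whose quadratic forms concentrate. Independent components and Cramér's condition are not needed. The population enters the first correction only through
$$B=\frac{\beta_1+\beta_2}{np},$$
where $\beta_1$ and $\beta_2$ are two classical measures of multivariate skewness. Dividing the $F$-statistic by $1+B$, or by an estimate of it, brings the error down to $O(n^{-1+\varepsilon})$.

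The proof solves a differential equation for the characteristic function, as in Tikhomirov (1980). The equation comes from changing the sign of one observation, a device used under exact symmetry by Eaton and Efron (1970). Here symmetry fails, and we compute the defect. High frequencies are handled by combining the differencing method for quadratic forms (Götze (1979); Bentkus and Götze (1997)) with a low-degree approximation of the remainder. A related dichotomy between the rates $n^{-1/2}$ and $n^{-1}$ was found for linear eigenvalue statistics of Wigner matrices by Bao and He (2023).

Section 2 states the results and Section 3 gives examples. All proofs are in the Appendix.

## 2. Balanced Adjusted Empirical Likelihood to Second Order

Let $x_1,\dots,x_n\in\mathbb R^p$ have sample mean $\bar x$ and sample covariance $S$, with divisor $n-1$. Put $r^2=(\bar x-\mu)'S^{-1}(\bar x-\mu)$ and $T^2=nr^2$. BAEL adds the points
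$$x_{n+1}=\mu-s(\bar x-\mu)/r,\qquad x_{n+2}=2\bar x-x_{n+1},$$
and uses
$$W(\mu)=-2\log\max\Big\{\prod_{i=1}^{n+2}(n+2)\omega_i:\ \omega_i\ge0,\ \sum\omega_i=1,\ \sum\omega_ix_i=\mu\Big\}.$$
We put both statistics on the $F$ scale:
$$F_H=\frac{n-p}{p(n-1)}T^2,\qquad F_{EL}=\frac{n(n-p)}{p(n-1)}\cdot\frac{2s^2W(\mu)}{(n+2)^2}.$$
The symbol $F_n$ stands for either one, at the true mean. Undefined statistics may be assigned any value. We write $F$ for an $F(p,n-p)$ variable, which is the law of $F_H$ for normal data.

### 2.1. Edgeworth expansion

We use the following conditions. The population may depend on $n$.

1. $x_i=\mu+\Sigma^{1/2}z_i$, where $\Sigma$ is positive definite and the $z_i$ are i.i.d. copies of $z$, with $Ez=0$ and $Ezz'=I$.
2. For all $q\ge2$ and $\varepsilon>0$ there is a constant $C_{q,\varepsilon}$ such that, for every $p\times p$ matrix $A$,
$$\big(E|z'Az-\operatorname{tr}A|^q\big)^{1/q}\le C_{q,\varepsilon}\,n^{\varepsilon}\|A\|_F .$$
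3. $c=p/n\in[\delta,1-\delta]$ for a fixed $\delta>0$, and $s\ge n^{7/4}$.

Condition 2 is the concentration hypothesis used for local laws by Fan, Ma, Paquette, and Wang (2026). Condition 3 includes the choice $s=n^2$ recommended by Chen et al. (2015).

With $\tilde z$ an independent copy of $z$, let
$$\beta_1=E(z'\tilde z)^3,\qquad \beta_2=\big|E(|z|^2z)\big|^2,\qquad B=\frac{\beta_1+\beta_2}{np},\qquad \nu=\Big(\frac2p+\frac2{n-p}\Big)^{1/2}.$$
Here $\beta_1$ is the skewness of Mardia (1970) and $\beta_2$ that of Móri, Rohatgi, and Székely (1993). Condition 2 implies $0\le B=O(n^{-1+\varepsilon})$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Implied constants depend only on $\varepsilon$, $\delta$ and the constants in Condition 2.

**Theorem 1.** *Under Conditions 1–3, for every $\varepsilon>0$ and uniformly in $x$,*
$$\Pr\Big(\frac{F_n-1}{\nu}\le x\Big)=\Phi(x)-\Big[\frac B\nu+\nu\Big\{c+\frac{1+c}{3}(x^2-1)\Big\}\Big]\varphi(x)+O(n^{-1+\varepsilon}).\tag{2.1}$$

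**Corollary 1.** *Under Conditions 1–3,*
$$\sup_x|\Pr(F_n\le x)-\Pr(F\le x)|=\frac{B}{\sqrt{2\pi}\,\nu}+O(n^{-1+\varepsilon}).$$
*Fix $\alpha\in(0,1)$ and let $q_\alpha=\Phi^{-1}(1-\alpha)$. Up to $O(n^{-1+\varepsilon})$, the upper-tail test calibrated by $F$ has size $\alpha+\varphi(q_\alpha)B/\nu$. The test calibrated by $N(0,1)$ exceeds this size by*
$$\nu\varphi(q_\alpha)\{c+(1+c)(q_\alpha^2-1)/3\}.$$

This explains the finding of Chen et al. (2015). At the usual levels, where $q_\alpha\ge1$, the $F$ calibration is strictly better at order $n^{-1/2}$, and kurtosis plays no part at that order. The corollary also shows what the $F$ calibration misses: skewness makes it liberal.

### 2.2. Bartlett correction of the $F(p,n-p)$ calibration

Let $\mathbf X$ have rows $(x_i-\mu)'$, and let $P=\mathbf X(\mathbf X'\mathbf X)^{-1}\mathbf X'$. Define
$$\hat B=\frac1{p(1-c)^3}\sum_{i\ne j}P_{ij}\big\{P_{ij}^2+(P_{ii}-c)(P_{jj}-c)\big\}.\tag{2.2}$$

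**Theorem 2.** *Under Conditions 1–3, for every $\varepsilon>0$,*
$$\sup_x\big|\Pr\{F_n\le(1+B)x\}-\Pr(F\le x)\big|=O(n^{-1+\varepsilon}).$$
*The same bound holds with $\hat B$ in place of $B$.*

Thus, if $F_{1-\alpha}$ is the $(1-\alpha)$-quantile of $F$, the region $\{\mu_0:F_n(\mu_0)\le(1+\hat B(\mu_0))F_{1-\alpha}\}$ has coverage $1-\alpha+O(n^{-1+\varepsilon})$. The exponent is sharp.

**Theorem 3.** *Suppose Conditions 1 and 3 hold with $s\ge n^2$. Let the coordinates of $z$ be i.i.d. from a fixed symmetric law with all moments finite and fourth moment $\mu_4\neq3$. Then, for every $\varepsilon>0$ and all large $n$,*
$$\inf_{k>0}\sup_x|\Pr(F_n\le kx)-\Pr(F\le x)|\ge n^{-1-\varepsilon}.$$

**Remark 1.** Chen et al. (2015) compare $(1-1/n)F_{EL}$ with $F$. For that normalization, $B$ in (2.1) is replaced by $B-1/n$.

**Remark 2.** Some concentration is needed. If $z$ and $-z$ have the same law and $\mathbf X$ has full rank almost surely, then
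$$\operatorname{Var}(\mathbf 1'P\mathbf 1)=2p(1-c)-2E\sum_i(P_{ii}-c)^2 .$$
Since $T^2$ is a function of $\mathbf 1'P\mathbf 1$, unequal leverages can already change the leading term. Our results do not cover heavy tails, nor the unadjusted EL ratio.

## 3. Examples

### 3.1. Populations

Independent coordinates with uniformly bounded moments of each order satisfy Condition 2 (Bai and Silverstein (2010, Lemma B.26)). If they have common skewness $\gamma$, then $\beta_1=\beta_2=p\gamma^2$. The Bartlett factor is then $1+2\gamma^2/n$, whatever the value of $p/n$.

An isotropic log-concave $z$ has Poincaré constant $O(\log p)$ (Klartag (2023)). The $L^q$ form of the Poincaré inequality, applied to linear and then to quadratic forms, gives Condition 2 with universal constants. Theorems 1 and 2 therefore hold uniformly over all log-concave populations.

### 3.2. Sizes

Table 1 evaluates the leading terms in Corollary 1. The entries are not simulation results.

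Table 1. Approximate sizes of upper-tail tests for $n=200$, $p=80$, $\alpha=0.05$.

| Components | $N(0,1)$ | $F(p,n-p)$ | Corrected $F$ |
|---|---|---|---|
| Symmetric | 0.075 | 0.050 | 0.050 |
| Gamma, shape 4 | 0.080 | 0.055 | 0.050 |
| Exponential | 0.095 | 0.070 | 0.050 |

## Appendix

By affine invariance we take $x_i=z_i$ and $\mu=0$. Throughout, $n$ is large, $\|\cdot\|$ is the operator norm, and
$$g=(1-c)^{-1},\qquad \sigma^2=2p(1-c)=4/\nu^2,\qquad b=(\beta_1+\beta_2)/(gn)=B\sigma^2/2 .$$

For deterministic $\zeta$, write $\xi\prec\zeta$ or $\xi=O_\prec(\zeta)$ if $(E|\xi|^q)^{1/q}\le C'_{q,\varepsilon}n^\varepsilon\zeta$ for all $q$ and $\varepsilon$, uniformly in all indices. This relation is preserved by sums, products, conditional expectations and maxima of polynomially many terms. It implies $|\xi|\le n^\varepsilon\zeta$ *with overwhelming probability* (w.o.p.), that is, outside an event whose probability decays faster than every power of $n$.

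We use three facts repeatedly.

**(F1)** If $A$ and $f$ are independent of $z$, with $\|A\|_F\prec\zeta$ and $|f|\prec\zeta$, then $z'Az-\operatorname{tr}A\prec\zeta$ and $f'z\prec\zeta$. This follows from Condition 2.

**(F2)** If $\psi\prec\zeta$ is a scalar and $E_z$ integrates over $z$ only, then
$$|E_z z\psi|\prec\zeta,\qquad \|E_z(zz'-I)\psi\|_F\prec\zeta,\qquad \|E_zz^{\otimes3}\psi\|_F\prec\sqrt n\,\zeta .$$
The first two bounds follow by duality and the Cauchy–Schwarz inequality. For the third, write the $l$th slice as $I\,E_zz^{(l)}\psi+E_z(zz'-I)z^{(l)}\psi$, where $z^{(l)}$ is the $l$th coordinate, and sum the squared norms.

**(F3)** Suppose that for each of $m$ observations $z_k$ there is a variable $\xi_k$, free of $z_k$, with $\xi-\xi_k\prec\zeta$. Then $\xi$ differs from its expectation over these observations by $O_\prec(\sqrt m\,\zeta)$. This is Burkholder's inequality. We say that $\xi$ has *increments* $O_\prec(\zeta)$.

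Put $\kappa(A)=E[(z'Az)z]$, $K(f)=E[(f'z)zz']$ and $K_l=E[z^{(l)}zz']$, so that $f'\kappa(A)=\operatorname{tr}K(f)A$. By (F2), the linear maps $\kappa$ and $K$ have norm $O_\prec(1)$ for the Euclidean and Frobenius norms. Hence $\beta_1=\sum_l\|K_l\|_F^2\prec n$, $\beta_2=|\kappa(I)|^2\prec n$ and $b\prec1$.

The first lemma uses the barrier method of Batson, Spielman, and Srivastava (2012) and Srivastava and Vershynin (2013). See Chafaï and Tikhomirov (2018) for related results.

**Lemma A.1.** There is $c_0>0$ such that $\lambda_{\min}(\sum_{i\le N}z_iz_i')\ge c_0n$ w.o.p., whenever $p+\delta n/2\le N\le n$.

*Proof.* Let $t=4/\delta$. Then $N/(1+t)-p/t\ge n/\{t(1+t)\}$, so we can fix $\theta,c_0>0$ with $N/(1+t)-p/t-\theta tn\ge2c_0n$. Define
$$\Pi(A)=\max\{\ell-\theta n\operatorname{tr}(A-\ell)^{-1}:\ \ell<\lambda_{\min}(A),\ \operatorname{tr}(A-\ell)^{-1}\le t\}.$$
Then $\Pi(A)\le\lambda_{\min}(A)$ and $\Pi(0)\ge-p/t-\theta tn$. At the maximizer $\ell$ the derivative of the objective is nonnegative, so $R=(A-\ell)^{-1}$ satisfies $\operatorname{tr}R^2\le1/(\theta n)$.

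Put
$$q=\frac{z'R^2z}{\operatorname{tr}R^2},\qquad \Delta=\frac{(1-n^{-1/4})\,q}{1+z'Rz}\,1\{q\le n^{1/8}\},\qquad R_+=(A+zz'-\ell)^{-1}\le R .$$
Since $\Delta\|R_+\|\le n^{-1/4}$, the Sherman–Morrison formula gives
$$\operatorname{tr}(A+zz'-\ell-\Delta)^{-1}\le\operatorname{tr}R_++\frac{\Delta\operatorname{tr}R^2}{1-n^{-1/4}}\le\operatorname{tr}R .$$
Hence $\Pi(A+zz')\ge\Pi(A)+\Delta$. We have $Eq=1$, $q\prec1$ and $z'Rz-\operatorname{tr}R\prec n^{-1/2}$, so $E\Delta\ge1/(1+t)-o(1)$ uniformly in $A$. Add the observations one at a time and apply Azuma's inequality, using $0\le\Delta\le n^{1/8}$. ∎

Let $Z$ have rows $z_i'$. From now on we use the regularized quantities
$$G=(Z'Z/n+n^{-5}I)^{-1},\quad P=ZGZ'/n,\quad \lambda=GZ'\mathbf1/n,\quad \bar a=\operatorname{tr}G/n,$$
$$Q=\mathbf1'P\mathbf1,\quad Y=Q-p,\quad d_i=P_{ii}-c,\quad w_i=\sum_{j\ne i}P_{ij}.$$
By Lemma A.1, $\|G\|\prec1$, and w.o.p. $P$ is within $O(n^{-5})$ of the exact projection. Also
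$$\|P-P^2\|\prec n^{-5},\qquad \sum_id_i\prec n^{-4},\qquad |\lambda|^2\le\|G\|\,Q/n\prec1 .$$

A subscript $J$ or $k$ on $G$, $\lambda$ or $\bar a$ means that those observations are deleted, with the normalization $n$ unchanged. The bounds on $G$ and $\lambda$ persist for $|J|\le\delta n/2$. For $i,j\in J$ let $H_{ij}=z_i'G_Jz_j/n$ and $e_i=1-\lambda_J'z_i$. Since $n-Q=\min_f\{|\mathbf1-Zf|^2+n^{-4}|f|^2\}$, completing the square and applying Woodbury's formula give
$$Y=Y_J-e'(I+H)^{-1}e,\qquad (P_{ij})_{i,j\in J}=I-(I+H)^{-1},\tag{A.1}$$
where $Y_J$ is free of the observations in $J$.

For a single index $k$ write
$$y=G_kz_k,\quad a=z_k'y/n,\quad \alpha=(1+a)^{-1},\quad u=\lambda_k'z_k,\quad v_i=z_i'y/n\ \ (i\ne k).$$
Then
$$G=G_k-\alpha yy'/n,\quad \lambda=\lambda_k+\alpha(1-u)y/n,\quad Gz_k=\alpha y,\quad P_{kk}=1-\alpha,\quad P_{ki}=\alpha v_i,\quad w_k=\alpha u.\tag{A.2}$$
By (F1), $u\prec1$, $v_i\prec n^{-1/2}$ and $a-\bar a_k\prec n^{-1/2}$. Finally, put
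$$\mathcal T(A_1,A_2,A_3)=E_{z,\tilde z}\prod_{j=1}^3z'A_j\tilde z .$$

**Lemma A.2.** The following statements hold, also after deleting a bounded number of observations.

(a) $\bar a=g-1+O_\prec(n^{-1/2})$, $\alpha=g^{-1}+O_\prec(n^{-1/2})$ and $d_k\prec n^{-1/2}$.

(b) For deterministic $A$ and $j=1,2$, $\operatorname{tr}A(G^j-EG^j)\prec\|A\|_F/\sqrt n$. For a deterministic unit vector $f$, each of $\|EG-gI\|$, $f'\lambda$ and $f'G\lambda$ is $O_\prec(n^{-1/2})$.

(c) $\lambda'\kappa(G)$, $\lambda'G\kappa(G)$ and $\lambda'\kappa(G^2)$ are $O_\prec(1)$, and $\kappa(\lambda\lambda')\prec n^{-1/2}$.

(d) $\kappa(G)'G\kappa(G)=g^3\beta_2+O_\prec(\sqrt n)$ and $\mathcal T(G,G,G)=g^3\beta_1+O_\prec(\sqrt n)$.

*Proof.* Deleting boundedly many observations only introduces factors $1+O(1/n)$ in the arguments below.

(a) Since $\bar a-\bar a_k\prec1/n$, we have $1-P_{kk}=(1+\bar a)^{-1}+O_\prec(n^{-1/2})$. Average over $k$ and use $\sum d_k\prec n^{-4}$.

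(b) By (A.2), $\operatorname{tr}A(G^j-G_k^j)$ is a sum of terms $\eta\,z_k'\tilde Az_k/n$. Here $\tilde A$ is free of $z_k$, $\|\tilde A\|_F\prec\|A\|_F$, and $\eta$ is $-\alpha$ or $\alpha^2|y|^2/n$. Each $\eta$ is free of $z_k$ up to $O_\prec(n^{-1/2})$, and $\operatorname{tr}\tilde A\prec\sqrt n\|A\|_F$. So $\operatorname{tr}AG^j$ has increments $O_\prec(\|A\|_F/n)$, and (F3) applies.

Next, $1=f'GG^{-1}f$ and exchangeability give
$$1=E[\alpha(f'y)(z_k'f)]+O_\prec(n^{-5})=g^{-1}Ef'Gf+O_\prec(n^{-1/2}).$$
By (A.2), $f'\lambda$ and $f'G\lambda$ have increments $O_\prec(1/n)$. Their means are $E[\alpha f'y]$ and $E[\alpha f'G_ky-\alpha^2(f'y)|y|^2/n]$. Each term is a linear form in $z_k$ times a factor that is free of $z_k$ up to $O_\prec(n^{-1/2})$. So both means are $O_\prec(n^{-1/2})$.

(c) Taking $A=K_l$ in (b), and using $\|EG-gI\|_F\prec1$, we get
$$\kappa(G)=g\kappa(I)+O_\prec(1),\qquad \kappa(G^2)=\kappa(EG^2)+O_\prec(1).\tag{A.3}$$
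The leading vectors are deterministic and of length $O_\prec(\sqrt n)$. The first three bounds therefore follow from (b).

Also by (b), $|K_l\lambda_k|\prec n^{-1/2}$, so $\lambda'K_l\lambda$ has increments $O_\prec(n^{-3/2})$. Thus $\kappa(\lambda\lambda')-\kappa(E\lambda\lambda')\prec n^{-1/2}$. Finally $\|E\lambda\lambda'\|_F\le\sqrt p\,\|E\lambda\lambda'\|\prec n^{-1/2}$.

(d) The first claim follows from (A.3) and (b) with $A=\kappa(I)\kappa(I)'$.

For the second, take $A_2,A_3\in\{I,G\}$, and let $M$ be the symmetric matrix with entries $\operatorname{tr}(K_lA_2K_{l'}A_3)$. Then $\mathcal T(A_1,A_2,A_3)=\operatorname{tr}A_1M$. Since $f'Mf=\operatorname{tr}K(f)A_2K(f)A_3$, we have $\|M\|\prec1$.

Let $M_k$ be formed with $G_k$ in place of $G$. Then $M-M_k$ is a sum of at most two terms $-\alpha K(y)AK(y)/n$ with $\|A\|\prec1$. Applying (F1) to each coordinate gives
$$K(y)y=\kappa(G_k^2)+O_\prec(\sqrt n)\prec\sqrt n,\qquad K(y)z_k=\kappa(G_k)+O_\prec(\sqrt n)\prec\sqrt n.\tag{A.4}$$
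Hence $\|M-M_k\|_F\prec1$ and $y'(M-M_k)z_k\prec1$. It follows that
$$z_k'GMz_k=\alpha\, y'Mz_k=g^{-1}\operatorname{tr}G_kM_k+O_\prec(\sqrt n)=g^{-1}\operatorname{tr}GM+O_\prec(\sqrt n).$$
The average of the left side over $k$ is $\operatorname{tr}M+O_\prec(n^{-4})$. Therefore
$$\mathcal T(G,A_2,A_3)=g\,\mathcal T(I,A_2,A_3)+O_\prec(\sqrt n).$$
Apply this three times, using the symmetry of $\mathcal T$ and $\mathcal T(I,I,I)=\beta_1$. ∎

We have $v=Lz_k$, where $L$ is free of $z_k$ and $\|L\|^2\le\|G_k\|/n$. So, for $f$ and $A$ free of $z_k$ with $|f|\prec\zeta$ and $\|A\|_F\prec\zeta$,
$$f'v\prec\zeta/\sqrt n,\qquad \alpha\,v'Av=g^{-1}\operatorname{tr}L'AL+O_\prec(\zeta/n).\tag{A.5}$$
Marking by a tilde the quantities computed without $z_k$, we have for $i,j\ne k$
$$P_{ij}=\tilde P_{ij}-\alpha v_iv_j,\qquad d_i=\tilde d_i-\alpha v_i^2,\qquad w_i=\tilde w_i+\alpha(1-u)v_i+\alpha v_i^2.\tag{A.6}$$

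**Lemma A.3.** $Y\prec\sqrt n$, $\sum_iw_i^3\prec\sqrt n$, and $\sum_iw_i^2=\sigma^2/2+(1-2c)Y+O_\prec(1)$.

*Proof.* By (A.1), $Y$ has increments $O_\prec(1)$. Its mean is $nE[\alpha u]+O_\prec(n^{-4})\prec\sqrt n$.

By (A.6) and (A.5) with $f_i=\tilde w_i^2$, the sum $\sum w_i^3$ has increments $O_\prec(1)$. By Lemma A.2(c), its mean is
$$nE[\alpha^3u^3]=ng^{-3}E[\lambda_k'\kappa(\lambda_k\lambda_k')]+O_\prec(\sqrt n)\prec\sqrt n .$$

Next we show that $d'w\prec1$. By (A.6) and (A.5),
$$d'w=\tilde d'\tilde w-\alpha\sum_i\tilde w_iv_i^2+O_\prec(n^{-1/2}).$$
By (A.5) with $A=\operatorname{diag}(\tilde w)$, the increments of $d'w$ are $O_\prec(n^{-1/2})$. Its mean is $nE[u\,\psi(a)]$, where $\psi(a)=\alpha(1-c-\alpha)$. Expanding $\psi$ about $\bar a_k$ and using Lemma A.2(c), we obtain
$$E_{z_k}[u\psi(a)]=\psi'(\bar a_k)\lambda_k'\kappa(G_k)/n+O_\prec(1/n)\prec1/n .$$
Thus $d'w\prec1$.

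Finally $w+d=P\mathbf1-c\mathbf1$, so $|w+d|^2=(1-2c)Q+nc^2+O_\prec(n^{-4})$. Since $Q=nc+Y$ and $|d|^2\prec1$, the last claim follows. ∎

**Proof of Theorem 1.** Let $\Psi(\tau)=Ee^{\mathrm i\tau Y}$. In Steps 1–3 we take $|\tau|\le1$, and $O_*(\zeta)$ means $O_\prec((1+\sqrt n|\tau|)^C\zeta)$ for an absolute constant $C$. In particular $\tau=O_*(n^{-1/2})$.

**Step 1 (changing one sign).** We have $Y=\sum w_i+O_\prec(n^{-4})$, and
$$w_i(1-e^{-2\mathrm i\tau w_i})=2\mathrm i\tau w_i^2+2\tau^2w_i^3+O_\prec(|\tau|^3).$$
Lemma A.3 and exchangeability therefore give
$$E[Ye^{\mathrm i\tau Y}]=\mathrm i\tau E\big[\{\sigma^2+2(1-2c)Y\}e^{\mathrm i\tau Y}\big]+n(n-1)E\big[P_{12}e^{\mathrm i\tau(Y-2w_1)}\big]+O_*(n^{-1/2}).\tag{A.7}$$
Under $z_1\mapsto-z_1$, $P_{12}$ is odd and $Y-2w_1$ is the even part of $Y$. So the second expectation on the right vanishes for symmetric populations.

**Step 2 (the asymmetry term).** We prove that
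$$n^2E\big[P_{12}e^{\mathrm i\tau(Y-2w_1)}\big]=b\Psi(\tau)+O_*(n^{-1/2}).\tag{A.8}$$
Take $J=\{1,2\}$. In this step $G,\lambda,\bar a$ stand for $G_J,\lambda_J,\bar a_J$, and $E_J$ integrates over $z_1,z_2$. Put
$$h=H_{12}\prec n^{-1/2},\quad a_j=H_{jj},\quad \alpha_j=(1+a_j)^{-1},\quad \bar\alpha=(1+\bar a)^{-1},\quad u_j=\lambda'z_j,$$
and $\rho=(1-\alpha_1\alpha_2h^2)^{-1}$. Since $\det(I+H)\ge1$, we have $\rho\prec1$, and so $\rho=1+\alpha_1\alpha_2h^2+O_\prec(n^{-2})$. By (A.1),
$$P_{12}=\alpha_1\alpha_2h\rho,\qquad Y-2w_1=Y_J-\rho\,(f_1+f_2+2\alpha_1\alpha_2hu_1e_2),$$
where $f_1=\alpha_1(1+u_1^2)$ and $f_2=\alpha_2e_2^2$.

With $\psi_j=\alpha_je^{-\mathrm i\tau f_j}$, Taylor expansion yields
$$P_{12}e^{\mathrm i\tau(Y-2w_1)}=e^{\mathrm i\tau Y_J}\psi_1\psi_2\big\{h-2\mathrm i\tau\alpha_1\alpha_2u_1e_2h^2+\alpha_1\alpha_2(1-\mathrm i\tau f_1-\mathrm i\tau f_2)h^3\big\}+O_*(n^{-5/2}).$$
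We integrate the three terms in turn.

*The term in $h$.* We have
$$\psi_1=\bar\alpha-\bar\alpha^2(a_1-\bar a)-\mathrm i\tau\bar\alpha^2(1+u_1^2)+O_*(1/n),$$
and the same formula holds for $\psi_2$ with $(1-u_2)^2$ in place of $1+u_1^2$. By (F2) and the bound on $\kappa(\lambda\lambda')$,
$$E_Jz_1\psi_1=-\bar\alpha^2\kappa(G)/n+O_*(1/n),\qquad E_Jz_2\psi_2=-\bar\alpha^2\kappa(G)/n+2\mathrm i\tau\bar\alpha^2\lambda+O_*(1/n).$$
Lemma A.2(c) and (d) then give
$$n^2E_J[h\psi_1\psi_2]=n(E_Jz_1\psi_1)'G(E_Jz_2\psi_2)=\beta_2/(gn)+O_*(n^{-1/2}).$$

*The term in $h^2$.* Its contribution is $-2\mathrm i\tau\operatorname{tr}(GM_1GM_2)$, where
$$M_1=E_J[z_1z_1'\alpha_1u_1\psi_1],\qquad M_2=E_J[z_2z_2'\alpha_2e_2\psi_2].$$
Write $M_j=m_jI+N_j$, where $m_j$ is the mean of the scalar factor. By (F2), $m_2\prec1$ and $\|N_j\|_F\prec1$, and
$$\|N_1-\bar\alpha^2K(\lambda)\|_F=O_*(n^{-1/2}).$$
As in the previous computation,
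$$m_1=\lambda'E_J[z_1\alpha_1\psi_1]=-2\bar\alpha^3\lambda'\kappa(G)/n+O_*(1/n)=O_*(1/n).$$
Hence $\operatorname{tr}(GM_1GM_2)=m_2\bar\alpha^2\lambda'\kappa(G^2)+O_*(1)=O_*(1)$. The contribution is $O_*(n^{-1/2})$.

*The term in $h^3$.* If $\chi_j\prec\zeta_j$ and $\chi_j$ is free of $z_{3-j}$, then (F2) gives
$$n^2E_J[h^3\chi_1\chi_2]=n^{-1}\big\langle E_Jz_1^{\otimes3}\chi_1,\ G^{\otimes3}E_Jz_2^{\otimes3}\chi_2\big\rangle\prec\zeta_1\zeta_2.\tag{A.9}$$
Now $\alpha_j\psi_j=g^{-2}+O_*(n^{-1/2})$ and $\tau f_j=O_*(n^{-1/2})$. So the contribution is
$$g^{-4}\mathcal T(G,G,G)/n+O_*(n^{-1/2})=\beta_1/(gn)+O_*(n^{-1/2}).$$

The three contributions add up to $b+O_*(n^{-1/2})$. Since $Y-Y_J\prec1$, this proves (A.8).

**Step 3 (low frequencies).** By (A.7) and (A.8), $E[Ye^{\mathrm i\tau Y}]=\mathrm i\tau\sigma^2\Psi+O_*(1)$. Substituting this into the right side of (A.7) gives
$$\Psi'(\tau)=\{-\sigma^2\tau+\mathrm ib-2\mathrm i(1-2c)\sigma^2\tau^2\}\Psi(\tau)+O_*(n^{-1/2}).$$
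The homogeneous solution has modulus $e^{-\sigma^2\tau^2/2}$, which decreases in $|\tau|$. Variation of constants therefore gives
$$\Psi(\tau)=\exp\{-\sigma^2\tau^2/2+\mathrm ib\tau-\tfrac23\mathrm i(1-2c)\sigma^2\tau^3\}+O_*(|\tau|n^{-1/2}).\tag{A.10}$$

**Step 4 (high frequencies).** Fix $\theta\in(0,1/20)$. We prove that
$$\Psi(\tau)=O(n^{-2})\quad\text{for}\quad n^{-1/2+5\theta}\le|\tau|\le n^{1/2-5\theta}.\tag{A.11}$$
Take $J=\{1,\dots,m\}$ with $m=\lceil n^{1/2+\theta}/|\tau|\rceil$, so that $n^{6\theta}\le m\le2n^{1-4\theta}$. Again $G,\lambda,\bar a$ refer to the sample without $J$.

Let $\alpha_i=(1+H_{ii})^{-1}$ and $D=\operatorname{diag}(\alpha_i)$, and let $H^\circ$ be the off-diagonal part of $H$. Put $\xi=De$ and $\eta_i=\xi_iz_i$. Define $U$ by
$$e'(I+H)^{-1}e=\Lambda+U,\qquad \Lambda=\sum_{i\in J}\alpha_ie_i^2-\frac1n\sum_{i\ne j}\eta_i'G\eta_j .$$

*(i) Norm bounds.* For independent positive semidefinite matrices $W_i$ of order at most $n$, Chen, Gittens, and Tropp (2012, Theorem A.1) give
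$$\Big(E\big\|\textstyle\sum W_i\big\|^q\Big)^{1/q}\le C_q\Big\{\big\|\textstyle\sum EW_i\big\|+\log n\,\big(E\max_i\|W_i\|^q\big)^{1/q}\Big\}.$$
Applied to the $z_iz_i'$, this yields $\|H\|\prec1$.

For $J'\subset J$, consider the rows of the block $(H_{ij})_{i\in J',\,j\in J\setminus J'}$, conditionally on the observations outside $J'$. They are independent, their squared lengths are $O_\prec(m/n)$, and their second moment matrices have norm $O_\prec(1/n)$. So the block has norm $O_\prec(\sqrt{m/n})$. As $H^\circ$ is four times the average over $J'$ of these blocks, padded with zeros,
$$\|H^\circ\|\prec\sqrt{m/n}\prec n^{-2\theta}.$$

*(ii) $U$ is nearly constant and nearly of low degree.* Fix $k\in J$. Let $h=(H_{kj})_{j\ne k}$, let a minus sign denote removal of the index $k$, and put $A=I+H_-$. By the Schur complement formula,
$$e'(I+H)^{-1}e-e_-'A^{-1}e_-=\frac{(e_k-h'A^{-1}e_-)^2}{1+H_{kk}-h'A^{-1}h},$$
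and the denominator is at least 1.

As in (A.5), $h'f\prec\zeta/\sqrt n$ whenever $f$ is free of $z_k$ and $|f|\prec\zeta$. Since $A^{-1}e_-=\xi_--A^{-1}H_-^\circ\xi_-$, we get
$$h'\xi_-\prec\sqrt{m/n},\qquad h'A^{-1}e_-=h'\xi_-+O_\prec(m/n),\qquad h'A^{-1}h\prec m/n .$$
The Schur complement expression therefore equals $\alpha_ke_k^2-2\xi_kh'\xi_-+O_\prec(m/n)$. The first two terms are exactly the part of $\Lambda$ that involves $z_k$. Hence $U$ has increments $O_\prec(m/n)$, and
$$\tau(U-E_JU)\prec|\tau|m^{3/2}/n\prec n^{-\theta}.$$

Let $k_0=\lceil3/\theta\rceil$. By the Neumann expansion and (i),
$$U=\sum_{l=2}^{k_0-1}e'(-DH^\circ)^lDe+O_\prec(n^{-5}).$$
Expanding the exponential to order $k_0-1$, we obtain
$$e^{-\mathrm i\tau(U-E_JU)}=\sum_\iota\Xi_\iota+O_\prec(n^{-3}).\tag{A.12}$$
There are at most $n^{C}$ terms $\Xi_\iota$, where $C$ depends on $\theta$. Each has second moment at most $n^{C}$ and involves at most $k_0^2$ of the observations in $J$.

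*(iii) $e^{-\mathrm i\tau\Lambda}$ is nearly orthogonal to each $\Xi_\iota$.* Choose disjoint sets $J_1,J_2\subset J$ of size $m'=\lfloor m/3\rfloor$ that avoid the indices in $\Xi_\iota$. Let $\eta_i^*$ be copies of the $\eta_i$, independent given the observations outside $J$, and put $V_j=\sum_{i\in J_j}(\eta_i-\eta_i^*)$. Below, $E_J$ also integrates over these copies.

Two applications of the Cauchy–Schwarz inequality remove all terms of $\Lambda$ except those joining $J_1$ to $J_2$:
$$\big|E_{J_1\cup J_2}e^{-\mathrm i\tau\Lambda}\big|^4\le E_J\exp(2\mathrm i\tau V_1'GV_2/n)=E_J|\chi(t)|^{2m'}.\tag{A.13}$$
Here $t=2\tau GV_2/n$, and $\chi$ is the conditional characteristic function of $\eta_1$.

Let $\Omega$ be the conditional covariance matrix of $\eta_1$. Then $\|\Omega\|\prec1$ and, by (F2), $|E_J\eta_1|\prec1$. Therefore
$$\operatorname{tr}G\Omega=nE_J[\alpha_1^2e_1^2H_{11}]+O_\prec(1)=n\bar a(1+\bar a)^{-2}(1+|\lambda|^2)+O_\prec(\sqrt n).$$
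Deleting observations increases $G$, so Lemmas A.1 and A.2(a) give $\delta/2\le\bar a\le1/c_0$ w.o.p. Consequently, for some $c_1>0$, w.o.p.
$$\operatorname{tr}(G\Omega)^2\ge(\operatorname{tr}G\Omega)^2/p\ge c_1n .$$

By (F3) applied to each coordinate, $|V_2|\prec\sqrt{mn}$. The form $V_2'G\Omega GV_2$ has conditional mean $2m'\operatorname{tr}(G\Omega)^2$ and increments $O_\prec(n)$. So its fluctuation is $O_\prec(n\sqrt m)$, which is negligible because $m\ge n^{6\theta}$. It follows that, for some $c_2>0$,
$$t'\Omega t\ge c_2n^{2\theta}/m\quad\text{w.o.p.},\qquad |t|^3\prec n^{3\theta}m^{-3/2}\le1/m .$$
Since $\cos x\le1-x^2/2+|x|^3/6$, we have w.o.p.
$$|\chi(t)|^2\le1-t'\Omega t+O_\prec(1/m)\le1-c_2n^{2\theta}/(2m).$$
The expectation of (A.13) thus decays faster than every power of $n$.

By (A.1), $e^{\mathrm i\tau Y}$ is the product of $e^{-\mathrm i\tau\Lambda}$, the left side of (A.12), and a factor of modulus one that is free of $J$. Applying the Cauchy–Schwarz inequality to each term of (A.12) proves (A.11).

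**Step 5 (inversion).** Let
$$\mathcal E(x)=\Phi(x)-\sigma^{-1}\{b+\tfrac23(1-2c)(x^2-1)\}\varphi(x),$$
and let $\hat{\mathcal E}$ be its Fourier–Stieltjes transform. By (A.10),
$$\Psi(t/\sigma)-\hat{\mathcal E}(t)\prec|t|(1+|t|)^C/n\qquad\text{for }|t|\le\sigma n^{-1/2+5\theta}.$$
For larger $|t|$, up to $\sigma n^{1/2-5\theta}$, both transforms are $O(n^{-2})$ by (A.11). Esseen's smoothing inequality, with $\theta$ small, gives
$$\sup_x|\Pr(Y/\sigma\le x)-\mathcal E(x)|=O(n^{-1+\varepsilon}).$$

With the exact projection, $T^2=(n-1)Q/(n-Q)$. Hence, w.o.p.,
$$\frac{F_H-1}{\nu}=\frac{Y/\sigma}{1-c\nu Y/\sigma}+O(n^{-4}).$$
For $|x|\le n^{\varepsilon/4}$, the fraction is at most $x$ exactly when $Y/\sigma\le x/(1+c\nu x)$, and this threshold equals $x-c\nu x^2+O(n^{-1+\varepsilon})$. Expanding $\mathcal E$, and using $b/\sigma=B/\nu$ and $2/\sigma=\nu$, gives (2.1) for $F_H$. Larger $|x|$ are covered by $Y\prec\sqrt n$.

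**Step 6 (passage to BAEL).** By Lemmas A.1 and A.3, w.o.p. $S$ is invertible and $r$ is bounded away from $0$ and $\infty$. Put $N=n+2$ and $\vartheta=Nr/\{2(s+r)\}$. The weights $1/N,\dots,1/N,(1+\vartheta)/N,(1-\vartheta)/N$ are feasible, so
$$W\le-2\log(1-\vartheta^2).$$

For a lower bound let $t_i=\bar x'S^{-1}x_i/r$, $i\le N$. Then $t_{n+1}=-s$, $t_{n+2}=s+2r$, and
$$\sum t_i=Nr,\qquad \sum t_i^2=2s^2+O(s),\qquad \sum t_i^3=O(s^2),\qquad \sum t_i^4=O(s^4).$$
Take $\ell=Nr/(2s^2)$, so that $\max|\ell t_i|=O(n/s)$. For any feasible weights, Jensen's inequality gives $\sum\log\{N\omega_i(1+\ell t_i)\}\le0$. Hence
$$W\ge2\sum\log(1+\ell t_i).$$
Both bounds equal $\{N^2r^2/(2s^2)\}\{1+O(1/s+n^2/s^2)\}$. Thus, w.o.p.,
$$F_{EL}=F_H\{1+O(1/s+n^2/s^2)\}.\tag{A.14}$$
For $s\ge n^{7/4}$ this changes $(F_n-1)/\nu$ by $O(1/n)$, and (2.1) follows for $F_{EL}$. ∎

**Proof of Corollary 1.** The normal population satisfies Condition 2 with $B=0$, so (2.1) with $B=0$ is the expansion of $F$. Subtract the two expansions. For the sizes, note also that the standardized $(1-\alpha)$-quantile of $F$ is $q_\alpha+O(n^{-1/2})$. ∎

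**Proof of Theorem 2.** The event $F_n\le(1+B)(1+\nu x)$ is the event $(F_n-1)/\nu\le x+B/\nu+Bx$. Since $B\prec1/n$, the shift cancels the term $B/\nu$ in (2.1) up to $O(n^{-1+\varepsilon})$. This proves the first assertion.

The density of $\log F$ is $O(\sqrt n)$. So the second assertion follows if $|\hat B-B|\le n^{-3/2+\varepsilon}$ w.o.p. Regularization changes the sum in (2.2) by $O(n^{-3})$ w.o.p. It therefore suffices to prove
$$\Theta:=\sum_{i\ne j}(P_{ij}^3+d_iP_{ij}d_j)=g^{-3}(\beta_1+\beta_2)/n+O_\prec(n^{-1/2}).\tag{A.15}$$

*The mean.* Use the notation of Step 2, and put $\Delta_j=1-c-\alpha_j\prec n^{-1/2}$. By (A.1), $d_j=1-c-\alpha_j\rho$. Hence
$$P_{12}^3+d_1P_{12}d_2=(\alpha_1\alpha_2)^3h^3+\alpha_1\Delta_1\alpha_2\Delta_2h-(\alpha_1\alpha_2)^2(\alpha_1\Delta_2+\alpha_2\Delta_1)h^3+O_\prec(n^{-5/2}).$$
By (A.9), the two terms in $h^3$ contribute $g^{-6}\mathcal T(G,G,G)/n+O_\prec(n^{-1/2})$ to $n^2E_J$.

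The derivative of $\alpha_j\Delta_j$ in $a_j$, at $\bar a$, is $g^{-3}+O_\prec(n^{-1/2})$. So
$$E_J[z_j\alpha_j\Delta_j]=g^{-3}\kappa(G)/n+O_\prec(1/n),$$
and the term in $h$ contributes $g^{-6}\kappa(G)'G\kappa(G)/n+O_\prec(n^{-1/2})$. By Lemma A.2(d), $E\Theta$ satisfies (A.15).

*The fluctuation.* By (F3), it remains to show that $\Theta$ has increments $O_\prec(1/n)$. We return to the notation of (A.2) and (A.6), and first prove
$$\sum_{j\neq k}v_j^3\prec1/n.\tag{A.16}$$
For $l\ne k$ put
$$y^*=G_{\{k,l\}}z_k,\quad v_j^*=z_j'y^*/n,\quad h_j=z_j'G_{\{k,l\}}z_l/n,\quad \alpha^*=(1+h_l)^{-1}.$$
Then $v_l=\alpha^*v_l^*$, and $v_j=v_j^*-\alpha^*v_l^*h_j$ for $j\ne k,l$. As in (A.5), $\sum_{j\ne k,l}v_j^{*2}h_j\prec1/n$. So $\sum v_j^3$ has increments $O_\prec(n^{-3/2})$ in each $z_l$, and it lies within $O_\prec(1/n)$ of its conditional mean given $z_k$. That mean is
$$(n-1)g^{-3}n^{-3}E[y^{*\prime}K(y^*)y^*\mid z_k]+O_\prec(1/n),$$
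which is $O_\prec(1/n)$ by (A.4). This proves (A.16).

Let $P^\circ$ be the off-diagonal part of $\tilde P$. Then $\|P^\circ\|\le1$, and its entries are $O_\prec(n^{-1/2})$. Write $v^2$ and $P^{\circ2}$ for entrywise squares, so that $|v^2|\prec n^{-1/2}$ and $\|P^{\circ2}\|_F\prec1$. By (A.6) and (A.16),
$$\sum_{i\ne j}P_{ij}^3=\sum_{i,j}(P^\circ_{ij})^3-3\alpha\,v'P^{\circ2}v+O_\prec(1/n).$$
Since $d_k\prec n^{-1/2}$ and $\sum_{i\ne k}v_id_i\prec n^{-1/2}$, we also have
$$\sum_{i\ne j}d_iP_{ij}d_j=\tilde d'P^\circ\tilde d-2\alpha\,v'\operatorname{diag}(P^\circ\tilde d)v+O_\prec(1/n).$$
Here $|P^\circ\tilde d|\prec1$. By (A.5), both right sides are free of $z_k$ up to $O_\prec(1/n)$. This proves (A.15). ∎

**Proof of Theorem 3.** We may take $\varepsilon<1/4$. Suppose that the inequality fails along a subsequence, with factors $k=k_n$. By (A.14) and the density bound for $\log F$, the Kolmogorov distance between $F_H$ and $kF$ is then $O(n^{-1-\varepsilon})$. Since $B=0$, Theorem 1 forces $k-1=o(1/n)$.

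Let $Q^*$ be the value of $Q$ for normal data. The value corresponding to $kF$ is
$$Q_k^*=\frac{nkQ^*}{n+(k-1)Q^*}.$$
The difference $Q_k^*-Q^*$ is an $O(|k-1|)$-Lipschitz function of $Q^*$, so $\operatorname{Var}Q_k^*=\operatorname{Var}Q^*+o(1)$. Both $Q$ and $Q_k^*$ lie in $[0,n]$, and w.o.p. within $n^{1/2+\varepsilon/4}$ of $p$. Their Kolmogorov distance is $O(n^{-1-\varepsilon})$. Therefore
$$\operatorname{Var}Q-\operatorname{Var}Q^*\to0 .$$
Regularization affects these variances only by $o(1)$.

On the other hand, for a symmetric population we may attach independent random signs to the observations. This gives
$$\operatorname{Var}Q=2E\sum_{i\ne j}P_{ij}^2+o(1)=\sigma^2-2nEd_k^2+o(1).$$
By Lemma A.2(b), $\bar a_k-E\bar a_k\prec1/n$. Since $Ed_k\prec n^{-5}$, it follows that $d_k=g^{-2}(a-\bar a_k)+O_\prec(1/n)$. Hence
$$nEd_k^2=\frac{1}{g^4n}\Big\{2E\operatorname{tr}G_k^2+(\mu_4-3)E\sum_l(G_k)_{ll}^2\Big\}+o(1).$$
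By the Marchenko–Pastur theorem and Lemma A.1, $E\operatorname{tr}G_k^2/n$ agrees with its value for normal data up to $o(1)$. By Lemma A.2(b), $(G_k)_{ll}=g+O_\prec(n^{-1/2})$. Thus
$$\operatorname{Var}Q-\operatorname{Var}Q^*=-2(\mu_4-3)c(1-c)^2+o(1).$$
This stays away from zero, a contradiction. ∎

## References

Bai, Z. D. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*. 2nd edition. Springer, New York.

Bao, Z. and He, Y. (2023). Quantitative CLT for linear eigenvalue statistics of Wigner matrices. *Ann. Appl. Probab.* **33**, 5171-5207.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* **41**, 1704-1721.

Bentkus, V. and Götze, F. (1997). Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. *Probab. Theory Related Fields* **109**, 367-416.

Chafaï, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* **170**, 847-889.

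Chen, B., Pan, G., Yang, Q. and Zhou, W. (2015). Large dimensional empirical likelihood. *Statist. Sinica* **25**, 1659-1677.

Chen, R. Y., Gittens, A. and Tropp, J. A. (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Inf. Inference* **1**, 2-20.

Chen, S. X., Peng, L. and Qin, Y. L. (2009). Effects of data dimension on empirical likelihood. *Biometrika* **96**, 711-722.

Cui, X., Li, R., Yang, G. and Zhou, W. (2020). Empirical likelihood test for a large-dimensional mean vector. *Biometrika* **107**, 591-607.

DiCiccio, T., Hall, P. and Romano, J. (1991). Empirical likelihood is Bartlett-correctable. *Ann. Statist.* **19**, 1053-1061.

Eaton, M. L. and Efron, B. (1970). Hotelling's $T^2$ test under symmetry conditions. *J. Amer. Statist. Assoc.* **65**, 702-711.

Emerson, S. and Owen, A. (2009). Calibration of the empirical likelihood method for a vector mean. *Electron. J. Statist.* **3**, 1161-1192.

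Fan, Z., Ma, R., Paquette, E. and Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

Fujikoshi, Y. (1997). An asymptotic expansion for the distribution of Hotelling's $T^2$-statistic under nonnormality. *J. Multivariate Anal.* **61**, 187-193.

Götze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. *Z. Wahrsch. Verw. Gebiete* **50**, 333-355.

Kano, Y. (1995). An asymptotic expansion of the distribution of Hotelling's $T^2$-statistic under general distributions. *Amer. J. Math. Management Sci.* **15**, 317-341.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*, Paper No. 4.

Li, Y., Pan, G. and Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.

Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Sharp moderate deviations and uniform Berry–Esseen bounds for Hotelling's $T^2$-statistic via Stein's method. arXiv:2611.08074.

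Mardia, K. V. (1970). Measures of multivariate skewness and kurtosis with applications. *Biometrika* **57**, 519-530.

Móri, T. F., Rohatgi, V. K. and Székely, G. J. (1993). On multivariate skewness and kurtosis. *Theory Probab. Appl.* **38**, 547-551.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18**, 90-120.

Pan, G. M. and Zhou, W. (2011). Central limit theorem for Hotelling's $T^2$ statistic under large dimension. *Ann. Appl. Probab.* **21**, 1860-1910.

Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* **41**, 3081-3111.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* **25**, 790-809.

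Wakaki, H., Fujikoshi, Y. and Ulyanov, V. V. (2014). Asymptotic expansions of the distributions of MANOVA test statistics when the dimension is large. *Hiroshima Math. J.* **44**, 247-259.
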